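# When Every Task Is Also a Source: Sharp Consistency Thresholds for Mutually Optimized Transfer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task learning, each task can be trained on weighted samples from all the others. The UOWQ algorithm of Zhang et al. computes these weights by minimizing a Kullback–Leibler risk formula at the current models, which were themselves trained with such weights. Whether this mutual dependence preserves consistency has not, to our knowledge, been asked. In this work, we answer the question for $K$ Gaussian tasks in dimension $d$, with two main findings: 1) the algorithm is consistent for almost every configuration of tasks if and only if $K\le d+3$; 2) a consistent stationary point exists for almost every configuration if and only if $K\le 2d+2$. Beyond the second threshold, the failure cannot be repaired by changing the initialization or the learning rate. For random tasks in a convex body of dimension $d\ge2$, both failures occur with probability tending to one as $K$ grows. Furthermore, six collinear tasks suffice for inconsistency in every dimension. The absence of nearby stationary points extends to smooth parametric models in the local regime for which the weights were derived.

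## I. Introduction

Source weighting is a basic tool of transfer learning. Samples from related tasks reduce variance, and their weights control the bias they introduce. Zhang et al. [1] derived the asymptotically optimal nonnegative weights for maximum likelihood estimation, in a framework called Unified Optimization of Weights and Quantities (UOWQ).

The optimal weights depend on unknown parameters, so [1] recomputes them during training. In its transfer algorithm, the source parameters are frozen and only the target moves. In its multi-task algorithm, every task is a source for every other task, and all the parameters move. Each model is then compared with models that have already borrowed from it. The procedure is repeated until all models converge.

This raises a natural question: *with unlimited data for every task, does the multi-task algorithm learn the tasks correctly?* One would expect so. Each task alone is estimated consistently, and the weights are optimal at the true parameters. We show that the answer depends sharply on the number of tasks. Table I compares this result with the closest analyses.

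**Table I. Comparison of analyses of weighting schemes.**

| Analysis | Weights minimize a risk estimate | Nonnegativity imposed | Weights recomputed from the fits | Conclusion |
|---|---|---|---|---|
| Mean aggregation [2] | ✓ | ✓ | ✗ | Risk bounds |
| Iterated stable autoencoder [3] | ✓ | ✗ | ✓ | Always converges |
| Iterated smoothing [4] | ✗ | Depends on smoother | ✗ | Spectral criterion |
| This work | ✓ | ✓ | ✓ | Sharp thresholds in $K$ |

Our contributions are the following.

- **Sharp thresholds.** For all sample proportions, generic consistency holds exactly up to $d+3$ tasks. Consistent stationary points exist generically exactly up to $2d+2$ tasks.
- **Typical failure.** With many random tasks, there is no stationary point near the truth, and training moves a constant distance from the truth within $O(\log N)$ epochs, where $N$ is the sample size.
- **High dimensions and general models.** Failure persists for six tasks in arbitrary dimension, and for smooth models with the empirical Fisher matrix.

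Section II discusses related work, and Section III formulates the problem. Section IV states the main results. Section V gives a safe variant of the algorithm, and Section VI works out an example. Proofs are in the appendices.

## II. Related Work

### A. Task Weighting

Multi-task averaging [5] and the estimators of Blanchard, Fermanian and Marienwald [2] combine sample means with weights computed once from the data. Nonnegative weights that trade variance against imbalance also occur in causal inference [6], [7]. Lemma 2 below is an instance of the duality used in that literature.

### B. Iterated Estimators

Josse and Wager [3] alternate between estimating a matrix and recomputing its risk-optimal linear smoother. They prove that this iteration always converges. Cornillon, Hengartner and Matzner-Løber [4] show that repeated bias correction with a fixed smoother can diverge, including for kernels that are not positive definite under random designs. The principle that a negative eigenvalue destabilizes such an iteration is therefore known. In our problem the smoother is the solution of an optimization problem and changes with the iterate.

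### C. Limits of Multi-Task Learning

Recent lower bounds quantify the cost of not knowing which sources are useful [8], [9]. They apply to all estimators. The failure studied here belongs to one algorithm, and it occurs on problems that separate training solves at the parametric rate.

## III. Preliminaries

### A. K-L Divergence-Based Measure

There are $K\ge2$ tasks. Task $k$ has $N_k=p_kN$ independent samples from $\mathcal N(\theta_k,I_d)$, with sample mean $x_k$. The proportions $p_k>0$ are fixed and sum to one. A *configuration* $z=(z_1,\dots,z_K)$ is viewed as a $K\times d$ matrix with the Frobenius norm. We write $\kappa=d/N$ and $u_+=\max(u,0)$.

Suppose that task $k$ gives weight $w_{kj}\ge0$ to each sample of task $j$, with $w_{kk}=1$. Its weighted maximum likelihood estimator is $\sum_j\lambda_jx_j$, where $\lambda$ is the probability vector with $\lambda_j\propto p_jw_{kj}$. The expected Kullback–Leibler (K-L) divergence of this estimator is $R_k(\lambda;\theta)/2$, where

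$$
R_k(\lambda;z)=\kappa\sum_j\frac{\lambda_j^2}{p_j}+\Big\|\sum_j\lambda_jz_j-z_k\Big\|^2. \tag{1}
$$

This is the formula of [1, Theorem 5], which has no remainder in this model. Let $w_{kj}(z)$ denote the weights that minimize (1).

### B. Problem Formulation

With these weights, the negative gradient of the training loss of task $k$ is

$$
G_k(z)=\sum_jp_jw_{kj}(z)(x_j-z_k).
$$

We call $z$ *stationary* if $G(z)=0$. This means that every model is the weighted maximum likelihood estimator for the weights computed from the models.

Algorithm 2 of [1] visits the tasks in order. Each task takes a gradient step with its stored weights and then recomputes those weights. With learning rate $\eta\in(0,1]$, we study this recursion in the form

$$
z_k^{t+1}=z_k^t+\eta\,G_k\big(z_1^t,\dots,z_k^t,z_{k+1}^{t-1},\dots,z_K^{t-1}\big)+\omega_k^t. \tag{2}
$$

We make three modeling choices.

1. We use the true Fisher matrix $I_d$. Proposition 7 treats the empirical one.
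2. We start at the target-only estimates, $z^{-1}=z^0=x$, instead of at random. The starting point is thus already consistent.
3. The perturbations $\omega^t$ have independent centered Gaussian entries with standard deviation $2^{-t}/N$. They serve only to exclude exceptional orbits that land exactly on a stable manifold.

Unless stated otherwise, limits are taken as $N\to\infty$ with $\theta$ fixed, and "with high probability" means with probability tending to one.

**Definition 1.** The algorithm is *consistent* at $\theta$ if (2) converges with high probability and its limit tends to $\theta$ in probability. The configuration $\theta$ is

- *repelling* if, for every $\eta\in(0,1]$, there are $c,C>0$ such that, with high probability, $\|z^t-\theta\|>c$ for some $t\le C\log N$ and for infinitely many $t$;
- *blocked* if there is $c>0$ such that, with high probability, no stationary point lies within distance $c$ of $\theta$.

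Either property excludes consistency. The second does not involve the initialization, the learning rate, the update order or the perturbations.

A task is a *vertex* if its parameter is outside the convex hull of the other parameters. A configuration is in *general position* if every collection of at most $d+1$ parameters is affinely independent. Lebesgue-almost every configuration has this property.

## IV. Theoretical Characterization of Consistency

In this section, we first describe the weights. We then treat few tasks, many tasks, and extensions to high dimensions and general models.

**Lemma 2** (proved in Appendix A). *Let $g_k=g_k(z)$ minimize*

$$
Q_k(g)=\sum_jp_j\big(1+g^\top(z_j-z_k)\big)_+^2+\kappa\|g\|^2,
$$

*and put $f_k(y)=1+g_k^\top(y-z_k)$. Then $w_{kj}=f_k(z_j)_+$, and*

$$
\sum_jp_jw_{kj}(z_j-z_k)=-\kappa g_k,\qquad m_k:=\sum_jp_jw_{kj}=Q_k(g_k)\le\sum_jp_j. \tag{3}
$$

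*Moreover, $w_{kj}>0$ for at least one $j\ne k$.*

Let $A(z)$ be the matrix with entries $p_jw_{kj}(z)$. By (3),

$$
G(z)=A(z)(x-z)-\kappa g(z). \tag{4}
$$

Hence the algorithm repeatedly adds smoothed residuals to the current fits. The positive part in Lemma 2 can make the smoother $A$ singular, or give it a negative eigenvalue.

### A. Few Tasks

**Theorem 3** (proved in Appendix B). *Fix $d\ge1$, the proportions $p$, and $\eta\in(0,1]$.*

*(a) Suppose that $\theta$ is in general position and at most two tasks are not vertices. Then the algorithm is consistent, and with high probability its limit is $x+O(1/N)$. This covers every configuration in general position with $K\le d+3$.*

*(b) If $K\le2d+2$, then for almost every $\theta$ there is, with high probability, a stationary point of the form $x+O(1/N)$.*

Part (a) rests on a reciprocity property: the limiting weights of two distinct tasks satisfy $w_{jk}w_{kj}<1$. Two tasks therefore cannot amplify each other's errors. Even in this favorable case, the limit agrees with separate training to first order.

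### B. Many Tasks

Both bounds in Theorem 3 are sharp.

**Theorem 4** (proved in Appendix C). *Fix any proportions $p$.*

*(a) If $d\ge2$ and $K\ge d+4$, there is a nonempty open set of repelling configurations.*

*(b) If $d\ge1$ and $K\ge2d+3$, there is a nonempty open set of blocked configurations.*

*Consequently, for every $d\ge1$, the algorithm is consistent at almost every configuration if and only if $K\le d+3$. The blocked configurations form a null set if and only if $K\le2d+2$.*

For $d=1$ the thresholds coincide, so part (b) covers every $K\ge d+4$. The next result shows that the failures become typical as tasks are added.

**Theorem 5** (proved in Appendix D). *Let $d\ge2$ and $p_k=1/K$. Draw $\theta_1,\dots,\theta_K$ independently from a density on a convex body, bounded above and below by positive constants on that body. Then*

$$
\lim_{K\to\infty}\Pr(\theta\text{ is both repelling and blocked})=1.
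$$

The constants of Definition 1 may depend on the drawn configuration.

### C. High Dimensions and General Models

In applications, $d$ is often much larger than $K$, while related tasks may lie in a common low-dimensional subspace. A large ambient dimension does not protect such tasks.

**Theorem 6** (proved in Appendix E). *There are proportions $p_1,\dots,p_6$, numbers $\vartheta_1<\dots<\vartheta_6$ and $c>0$ with the following property. For every $d\ge1$ and $\eta\in(0,1]$, the tasks $\theta_k=\vartheta_ke_1$ satisfy*

$$
\limsup_{N\to\infty}\Pr\big(z^t\text{ converges to a point within }c\text{ of }\theta\big)\le\pi_d,
$$

*where $\pi_d<1$ for all $d$, and $\pi_d\le\exp\big(-(\sqrt d-\sqrt{24})^2/8\big)$ for $d\ge24$.*

The theory in [1] assumes a discrete sample space and parameter differences of order $N^{-1/2}$. Blocking persists in that setting.

**Proposition 7** (proved in Appendix F). *Consider a model on a finite alphabet whose probabilities are positive and $C^3$ near $\theta^\circ$, parametrized so that its Fisher matrix at $\theta^\circ$ is $I_d$. As in [1], measure the bias term in (1) with the empirical Fisher matrix of task $k$ at $z_k$. Call $z$ stationary if all the weighted scores vanish.*

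*For every $K\ge2d+3$ and every $p$, there are a configuration $\vartheta$ and $c>0$ such that the tasks $\theta_k=\theta^\circ+h\vartheta_k/\sqrt N$ satisfy*

$$
\lim_{h\to\infty}\limsup_{N\to\infty}\Pr\big(\text{some stationary point lies within }ch/\sqrt N\text{ of }\theta\big)=0.
$$

The target-only error is of order $N^{-1/2}$ for every $h$. Thus, within the local regime, every stationary point can be worse than separate training by an arbitrarily large factor.

**Remark 8** (Connection to Prior Work). Suppose that (1) is minimized over all $\lambda\in\mathbb R^K$, and that all tasks are refitted exactly and simultaneously. The result is the iterated stable autoencoder [3, Algorithm 1]. It converges for every $K$ [3, Theorem 3]. For equal sample sizes, its closed-form limit [3, Proposition 5] is consistent. Theorem 4(b) applies equally to exact simultaneous refitting, so restricting $\lambda$ to the simplex destroys this consistency.

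## V. Practical Algorithms

The failure can be avoided by freezing the source estimates. In the *anchored* algorithm, task $k$ evaluates $G_k$ at the configuration $x$ with only $x_k$ replaced by $z_k^t$. This amounts to $K$ separate runs of Algorithm 1 of [1].

**Proposition 9.** *For every dataset and every $t$, the anchored iteration, started at $x$ without perturbations, satisfies*

$$
\|z_k^t-x_k\|^2\le d(N-N_k)/N_k^2.
$$

*Proof.* By (4), $z_k^{t+1}-x_k=(1-\eta p_k)(z_k^t-x_k)-\eta\kappa g_k$. By (3), $\kappa\|g_k\|^2\le1-p_k$. Summing the geometric series gives $\|z_k^t-x_k\|\le\sqrt{\kappa(1-p_k)}/p_k$. ∎

The inconsistency is therefore caused by using the jointly trained models as source parameters.

## VI. A Worked Example

Take $d=1$, equal sample sizes, and $\theta=(0,4,5,8,10)$. Table II lists the weights of the three inner tasks at $z=\theta$ in the limit $\kappa\to0$, up to a positive factor in each row. Each row can be verified from the first equation in (3).

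**Table II. Limiting weights for five tasks on a line.**

| Target | Affine function | 0 | 4 | 5 | 8 | 10 |
|---|---|---|---|---|---|---|
| 4 | $97-7y$ | 97 | 69 | 62 | 41 | 27 |
| 5 | $35-y$ | 35 | 31 | 30 | 27 | 25 |
| 8 | $5y-11$ | 0 | 9 | 14 | 29 | 39 |

The tasks at 4 and 5 use all sources, while the task at 8 drops the source at 0. By the proof of Lemma 12, their three stationarity equations force the model of the dropped task to equal its own sample mean. However, that task always borrows, and all its sources lie to its right. The equations are incompatible, so this configuration and all nearby ones are blocked.

## VII. Conclusion

In this work, we determined when mutually optimized transfer weights preserve generic consistency. Stability can first fail at $d+4$ tasks, and stationary points near the truth can first disappear at $2d+3$ tasks. Both failures are typical for many tasks in dimension at least two.

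We have not identified where the iterates go after leaving the truth, and our constants may be small. The results concern continued training and do not contradict the finite-epoch experiments of [1]. They show that optimality of the weights at the true parameters does not justify iterating them to convergence.

## Appendix A. Properties of the Optimal Weights

*Proof of Lemma 2.* Define $w_{kj}=f_k(z_j)_+$. The first identity in (3) is $\nabla Q_k(g_k)=0$. It gives

$$
Q_k(g_k)=\sum_jp_jw_{kj}f_k(z_j)+\kappa\|g_k\|^2=m_k,
$$

and $Q_k(g_k)\le Q_k(0)=\sum_jp_j$.

On the simplex, write the bias in (1) as $\sum_j\lambda_j(z_j-z_k)$. At $\lambda_j=p_jw_{kj}/m_k$ it equals $-\kappa g_k/m_k$, so

$$
\frac12\frac{\partial R_k}{\partial\lambda_j}=\frac{\kappa}{m_k}\big(1+f_k(z_j)_+-f_k(z_j)\big).
$$

This is at least $\kappa/m_k$, with equality when $\lambda_j>0$. Hence $\lambda$ is the unique minimizer of the strictly convex function $R_k$ on the simplex.

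If $w_{kj}=0$ for all $j\ne k$, then (3) gives $g_k=0$. All weights then equal one, a contradiction. ∎

For $\kappa>0$, strong convexity makes the weights continuous in $z$. Almost surely, every limit of (2) is therefore stationary.

An affine function $f_k^*$ is called a *profile* of task $k$ at $\theta$ if

$$
f_k^*(\theta_k)=1,\qquad\sum_jp_jf_k^*(\theta_j)_+(\theta_j-\theta_k)=0, \tag{5}
$$

and the parameters in its *active set* $\{j:f_k^*(\theta_j)>0\}$ affinely span $\mathbb R^d$. By convexity, the slope of a profile minimizes $Q_k$ at $(z,\kappa)=(\theta,0)$.

**Lemma 10.** *The following hold for $z$ near $\theta$ and small $\kappa$.*

1. *If task $k$ has a profile at $\theta$, it has a unique profile at $z$. Its slope extends $g_k$ to $\kappa=0$ as a Lipschitz function of $(z,\kappa)$.*
2. *If task $k$ is a vertex of $\theta$, then $g_k$ is bounded and $w_{kj}=O(\kappa)$ for $j\ne k$. Both $w_{kj}$ and $\sqrt\kappa\,g_k$ are Lipschitz in $z$, uniformly in $\kappa$.*
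3. *If $\theta$ is in general position, every task is a vertex or has a profile.*

*Proof.* 1) The active tasks remain active for $g$ in a small ball around $\nabla f_k^*$ and $z$ near $\theta$. Since they span, $Q_k$ is uniformly strongly convex on this ball. Its gradient there is Lipschitz in $(z,\kappa)$, and it vanishes at the center when $(z,\kappa)=(\theta,0)$. For nearby $(z,\kappa)$, the minimizer over the ball is therefore interior, hence global and unique. Strong convexity gives the Lipschitz bound.

2) Choose $g^0$ such that $1+g^{0\top}(z_j-z_k)\le0$ for all $j\ne k$ and all $z$ near $\theta$. The inequality $Q_k(g_k)\le Q_k(g^0)$ gives $\|g_k\|\le\|g^0\|$. Taking the inner product of (3) with $g^0$ gives $\sum_{j\ne k}p_jw_{kj}\le\kappa\|g^0\|^2$.

For two configurations $z,z'$, let $\Delta$ denote differences and put $u_j=z_j-z_k$. Subtracting (3) gives

$$
\sum_jp_j\Delta w_{kj}\,u_j+\sum_{j\ne k}p_jw'_{kj}\Delta u_j+\kappa\Delta g_k=0.
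$$

Take the inner product with $\Delta g_k$. Use $u_j^\top\Delta g_k=\Delta[f_k(z_j)]-g_k'^\top\Delta u_j$ and $\Delta w_{kj}\,\Delta[f_k(z_j)]\ge(\Delta w_{kj})^2$. We obtain

$$
\sum_jp_j(\Delta w_{kj})^2+\kappa\|\Delta g_k\|^2\le C\|\Delta z\|\Big(\sum_jp_j|\Delta w_{kj}|+\kappa\|\Delta g_k\|\Big).
$$

The Cauchy–Schwarz inequality yields the Lipschitz bounds.

3) By Carathéodory's theorem and general position, a task that is not a vertex lies in the interior of the convex hull. Then $Q_k$ is coercive at $\kappa=0$, and a minimizer satisfies (5). Some other task is active, since an affine function is at least as large at some vertex as at $\theta_k$. Thus (5) is a nontrivial affine dependence among the active parameters. There are consequently at least $d+2$ of them, and they span. ∎

Suppose that every task is a vertex or has a profile. Define $A^*$ by $A^*_{kj}=p_k\mathbf 1\{j=k\}$ for a vertex $k$, and by $A^*_{kj}=p_jf_k^*(\theta_j)_+$ otherwise. By (4),

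$$
G(z)-G(z')+A^*(z-z')=(A^*-A(z))(z-z')+(A(z)-A(z'))(x-z')-\kappa\big(g(z)-g(z')\big).
$$

When $x,z,z'$ are within $c$ of $\theta$, Lemma 10 bounds the right side by $O(c+\sqrt\kappa)\|z-z'\|$.

Write (2) as $Y^{t+1}=F(Y^t)+(\omega^t,0)$, with $Y^t=(z^t,z^{t-1})$. For a matrix $A=L+U$, with $L$ lower triangular and $U$ strictly upper triangular, put

$$
M_A(e,e')=\big((I-\eta L)e-\eta Ue',\ e\big).
$$

We have shown that, if $\|x-\theta\|\le c$, then

$$
F-M_{A^*}\text{ is }O(c+\sqrt\kappa)\text{-Lipschitz on }V_c=\{(z,z'):\|z-\theta\|,\|z'-\theta\|\le c\}. \tag{6}
$$

The nonzero eigenvalues of $M_A$ are the zeros of

$$
\chi_A(\mu)=\det\big((\mu-1)I+\eta L+\eta U/\mu\big). \tag{7}
$$

## Appendix B. Proof of Theorem 3

If some task has a profile, there are at least $d+1$ vertices. Hence at most two tasks have profiles when $K\le d+3$, and at most $d+1$ do when $K\le2d+2$.

**Part (a).** Let $j\ne k$ have profiles, and put $w=f_k^*(\theta_j)_+$ and $w'=f_j^*(\theta_k)_+$. We claim that $ww'<1$. We may assume that both are positive.

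Let $m_k^*$ be the minimum of $\sum_ip_if(\theta_i)_+^2$ over affine $f$ with $f(\theta_k)=1$. It is attained only at $f_k^*$. The function $f_k^*/w$ is feasible for task $j$, so $w^2m_j^*\le m_k^*$. Similarly, $w'^2m_k^*\le m_j^*$. Thus $ww'\le1$, and equality forces $f_j^*=f_k^*/w$. In that case (5) gives $\theta_j=\theta_k$, a contradiction.

Each vertex $i$ contributes a factor $\mu-1+\eta p_i$ to $\chi_{A^*}$. So does a single non-vertex. Two non-vertices $j,k$ contribute

$$
(\mu-1+\eta p_j)(\mu-1+\eta p_k)-\eta^2p_jp_k\,ww'/\mu.
$$

For $|\mu|\ge1$ we have $|\mu-1+\eta p_i|\ge\eta p_i$, so none of these factors vanishes. The spectral radius of $M_{A^*}$ is therefore less than one.

Choose a norm in which $M_{A^*}$ is a contraction. By (6), with high probability $F$ is a uniform contraction on a ball of fixed radius around $(x,x)$. It moves the center by $O(1/N)$, because $G(x)=-\kappa g(x)$. Hence it has a fixed point at $(x,x)+O(1/N)$. Since $\sum_t\|\omega^t\|=O_P(1/N)$, with high probability the iterates remain in the ball and converge to this point.

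**Part (b).** It suffices to show that $A^*$ is invertible for almost every $\theta$. Indeed, with high probability $z\mapsto x-\kappa A(z)^{-1}g(z)$ then maps a ball of radius $O(\kappa)$ around $x$ continuously into itself. Brouwer's theorem gives a stationary point.

Let $\mathcal I$ be the set of non-vertices, which we may assume nonempty, and let $S_k$ be their active sets. Put $\bar\theta_j=(1,\theta_j)$ and $\Sigma_k=\sum_{j\in S_k}p_j\bar\theta_j\bar\theta_j^\top$. By (5), $f_k^*(\theta_j)=m_k^*\,\bar\theta_k^\top\Sigma_k^{-1}\bar\theta_j$. Thus $A^*$ is invertible exactly when the matrix

$$
H_{kj}=\mathbf 1\{j\in S_k\}\sqrt{p_kp_j}\;\bar\theta_k^\top\Sigma_k^{-1}\bar\theta_j,\qquad k,j\in\mathcal I,
$$

is invertible. There are finitely many patterns $(\mathcal I,(S_k))$, and for each of them $\det H$ is a rational function of $\theta$. We show that this function is not identically zero. For this purpose we may evaluate it at configurations that do not realize the pattern.

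The entries $H_{kj}$ with $j\in S_k$ belong to row $k$ of the orthogonal projection onto $\{(\sqrt{p_j}f(\theta_j))_{j\in S_k}:f\text{ affine}\}$. Therefore, for every nonzero affine $f$,

$$
\sum_jH_{kj}^2\le H_{kk}\le1,\qquad H_{kk}\ge\frac{p_kf(\theta_k)^2}{\sum_{j\in S_k}p_jf(\theta_j)^2}.
$$

Fix $k_0\in\mathcal I$. Place the at most $d$ other tasks of $\mathcal I$ within distance one of distinct points among $re_1,\dots,re_d$. Place all remaining tasks in the unit ball, keeping general position.

Taking coordinate functions for $f$ shows that each row $k\ne k_0$ tends to the corresponding row of the identity as $r\to\infty$. Taking $f=1$ gives $H_{k_0k_0}\ge p_{k_0}$. Hence $\det H>0$ for large $r$. The zero set of a nonzero rational function is null, which completes the proof. ∎

## Appendix C. Proof of Theorem 4

We first record a version of the classical invariant-cone argument [10]. The data are fixed in this lemma.

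**Lemma 11.** *Let $M$ be a linear map of the form $M(e,e')=(\ast,e)$ with spectral radius greater than one. There are $\delta,C>0$ and $a>1$, depending only on $M$, with the following property. If $F-M$ is $\delta$-Lipschitz on a Borel set $V$ of diameter at most one, then*

$$
\Pr(Y^{s+1},\dots,Y^{s+T}\in V)\le C\,2^sNa^{-T}\qquad(s\ge0,\ T\ge1).
$$

*In particular, almost surely $Y^t\notin V$ for infinitely many $t$.*

*Proof.* Split the space into invariant subspaces $E^+\oplus E^-$, where $E^+$ corresponds to the eigenvalues of modulus greater than one. Choose norms and $a_1>a_2>1$ such that $\|My\|\ge a_1\|y\|$ on $E^+$ and $\|My\|\le a_2\|y\|$ on $E^-$.

The vectors $(v,0)$ and their images under $M$ span the whole space. Hence some unit $v$ has $(v,0)\notin E^-$. Rescale the norm on $E^-$ so that $(v,0)$ lies in the cone $\{\|y^-\|\le\|y^+\|\}$.

Put $a=(a_1+a_2)/2$ and take $\delta$ small. If two points of $V$ differ by a vector in the cone, then so do their images under $F$, and the $E^+$ component of the difference grows by a factor of at least $a$.

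Condition on all perturbations except the component of $\omega^s$ along $v$. The values of this component for which $Y^{s+1},\dots,Y^{s+T}\in V$ then form a set of diameter at most $Ca^{-T}$. The component has density at most $2^sN$. ∎

**Lemma 12.** *A configuration satisfying (R) is repelling, and a configuration satisfying (B) is blocked.*

- **(R)** *Every task is a vertex or has a profile. There is a set $P$ of tasks such that $A^*_{kj}=0$ for $k\in P$, $j\notin P$, and $\det A^*_{PP}<0$.*
- **(B)** *There are a set $\mathcal C$ of $d+1$ affinely independent tasks and a further task $l$, all with profiles that vanish at no task. The tasks in $\mathcal C$ share one active set $S$. The active set of $l$ differs from $S$ in exactly one task $i$, and $i$ is a vertex.*

*Proof.* Under (R), $\chi_{A^*}$ has the factor $\chi_{A^*_{PP}}$. This factor is negative at $\mu=1$ and positive for large $\mu$. Hence $M_{A^*}$ has an eigenvalue greater than one. Apply (6) and Lemma 11 with $V=V_c$. Taking $s=0$ and $T$ a large multiple of $\log N$ gives the escape time.

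Under (B), let $x,z$ be close to $\theta$ and let $\kappa>0$ be small. By Lemma 10, for $k\in\mathcal C\cup\{l\}$ the signs of $f_k(z_j)$ are those of the profiles. Also, $(z_k)_{k\in\mathcal C}$ is affinely independent, and $x_i$ is outside the convex hull of the other sample means.

By (3), the linear map

$$
f\mapsto\Big(\sum_{j\in S}p_jf(z_j),\ \sum_{j\in S}p_jf(z_j)z_j+\kappa\nabla f\Big)
$$

sends $f_k$ to $m_k(1,z_k)$ for $k\in\mathcal C$. These images are linearly independent, so $(f_k)_{k\in\mathcal C}$ is a basis of the affine functions.

Suppose that $z$ is stationary, and define

$$
\Lambda(f)=\sum_{j\in S}p_jf(z_j)(x_j-z_j)-\kappa\nabla f.
$$

By (4), $\Lambda(f_k)=G_k(z)=0$ for $k\in\mathcal C$. Thus $\Lambda=0$, and

$$
0=G_l(z)-\Lambda(f_l)=\pm p_if_l(z_i)(x_i-z_i).
$$

It follows that $z_i=x_i$. The equation $G_i(z)=0$ now reads $\sum_{j\ne i}p_jw_{ij}(x_j-x_i)=0$. By Lemma 2, one of these weights is positive. Hence $x_i$ is a convex combination of the other sample means, a contradiction. ∎

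By Lemma 10, (B) is an open condition, and so is (R) when $P$ contains all tasks. Theorem 4 therefore follows from the next lemma.

The last assertion of the lemma is needed for Theorem 5. A *separator* of a vertex is an affine function that is positive at that vertex and negative at all other tasks. The *witnesses* of (B) are the profiles of $\mathcal C\cup\{l\}$ and a separator of $i$. The witnesses of (R) are a profile or a separator for each task in $P$.

**Lemma 13.** *Fix $p$. If $K\ge2d+3$, some configuration satisfies (B). If $d\ge2$ and $K\ge d+4$, some configuration satisfies (R) with $P$ containing all tasks. For $d\ge2$, each can be chosen with distinct parameters and with all witnesses strictly increasing along one common direction.*

*Proof.* Divide the tasks into a cluster $\mathcal C$, a base $\mathcal B$, and one further task $i$. Take $|\mathcal C|=d+1$ for (B) and $\mathcal C=\{1,2\}$ for (R). In both cases $|\mathcal B|\ge d+1$. Fix $l\in\mathcal B$, and put $S=\mathcal B\cup\mathcal C$ and $q_j=p_j/\sum_{s\in S}p_s$.

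*The base.* Write $y=(y_1,y')$. For $j\in\mathcal B\setminus\{l\}$, choose $b_j$ on the paraboloid $y_1=\|y'\|^2$, with the $b_j'$ affinely spanning $\mathbb R^{d-1}$. Take these points distinct when $d\ge2$. Let $b_l$ be their $q$-weighted mean plus $e_1$. Apply an invertible affine map so that

$$
\sum_{\mathcal B}q_jb_j=0,\qquad\sum_{\mathcal B}q_jb_jb_j^\top=I.
$$

The axis direction of the paraboloid becomes $u=b_l/\|b_l\|$.

For $d\ge2$ and $j\in\mathcal B\setminus\{l\}$, a slight shift of the tangent plane at $b_j$ gives an affine function $\sigma_j$. It is positive at $b_j$, negative at $0$ and at the other base points, and strictly decreasing along $u$.

*The cluster.* For (B), choose affinely independent vectors $a_k$, $k\in\mathcal C$, with $u^\top a_k<0$. For (R), choose a unit vector $u'\perp u$ and put

$$
a_1=-u+u',\qquad a_2=-3u+2u'.
$$

Place the cluster at the points $\delta a_k$. Translate the base by $O(\delta)$ to restore the zero mean, and apply a linear map $I+O(\delta)$ to restore the second moment. This gives

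$$
\theta_k=\delta a_k+O(\delta^2)\ \ (k\in\mathcal C),\qquad\theta_j=b_j+O(\delta)\ \ (j\in\mathcal B),
$$

$$
\sum_Sq_j\theta_j=0,\qquad\sum_Sq_j\theta_j\theta_j^\top=I. \tag{8}
$$

*The last task.* We make three choices in order. First take $\delta$ small. Next take a unit vector $\tilde u$ close to $\theta_l/\|\theta_l\|$, so that $\nu=\theta_l-(\tilde u^\top\theta_l)\tilde u$ is small. When $d\ge2$, require $\nu\ne0$. Finally, put $\theta_i=r\tilde u$ with $r$ large. Then $i$ is a vertex.

*The profiles.* For $k\in\mathcal C$, the function $\phi_k(y)=1+\theta_k^\top y$ is positive on $S$ and negative at $\theta_i$. For task $l$, put

$$
\phi_l(y)=1+\theta_l^\top y-q_i\tau(1+\theta_i^\top y),\qquad\tau=\frac{1+\theta_l^\top\theta_i}{1+q_i(1+r^2)}.
$$

Then $\phi_l(\theta_i)=\tau>0$. As $r\to\infty$, the coefficients of $\phi_l$ tend to those of $1+\nu^\top y$. Hence $\phi_l$ is also positive on $S$. By (8),

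$$
\sum_jq_j\phi_k(\theta_j)_+\,(1,\theta_j)=(1,\theta_k)\qquad(k\in\mathcal C\cup\{l\}).
$$

Thus each $\phi_k/\phi_k(\theta_k)$ is a profile. This proves (B) when $|\mathcal C|=d+1$.

For (R), each $\sigma_j$ is a separator, so the non-vertices are exactly $1,2,l$. Hence $\det A^*$ has the sign of $\det[\phi_k(\theta_j)]_{k,j\in\{1,2,l\}}$. As $r\to\infty$ and then $\nu\to0$, the last row tends to $(1,1,1)$. Subtracting this row from the others, the determinant tends to

$$
\det\begin{pmatrix}\theta_1^\top\theta_1&\theta_1^\top\theta_2&\theta_1^\top\theta_l\\ \theta_2^\top\theta_1&\theta_2^\top\theta_2&\theta_2^\top\theta_l\\1&1&1\end{pmatrix}=-\|b_l\|\delta^3+O(\delta^4)<0.
$$

*The common direction.* Let $d\ge2$ and $v=-\tilde u+\nu$. Since $v$ is close to $-u$, all $\sigma_j$ and all $\phi_k$ with $k\in\mathcal C$ increase along $v$. The slope of $\phi_l$ along $v$ tends to $\|\nu\|^2>0$. For large $r$, the function $(\tilde u+2\nu/\|\nu\|^2)^\top y-r/2$ is a separator of $i$, and its slope along $v$ is one. ∎

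## Appendix D. Proof of Theorem 5

We show that the configurations of Lemma 13 appear in small caps of the body $D$. Placing fixed patterns in many caps is a standard device for random polytopes [11]. We treat (R) and (B) separately by the same argument. In each case, fix a pattern from Lemma 13 with equal proportions and with $K_0=d+4$ or $K_0=2d+3$ tasks, respectively.

Both conditions are invariant under invertible affine maps. They also survive the addition of tasks at which all witnesses are negative, because (5) is unchanged up to a positive factor. For (R), the remaining tasks are vertices or have profiles almost surely, by Lemma 10.

**Step 1: flattening the pattern.** Let $v$ be the common direction, normalized to unit length, and put

$$
\Omega=\{y:v^\top y\le-1,\ \|y\|\le3d\,|v^\top y|\}.
$$

Shrink the pattern into the ball $B_{1/2}$ around the origin, and compress it along $v$. Compression multiplies the positive $v$-slopes of the witnesses by an arbitrarily large factor and leaves their other coefficients unchanged. We may thus arrange that every witness is at most $-\|y\|$ on $\Omega$.

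By Lemma 10, there are disjoint balls $U_1,\dots,U_{K_0}\subset B_1$ with the following property. A configuration in general position satisfies the condition whenever it has exactly one task in each ball and all other tasks in $\Omega$.

**Step 2: placing it in a cap.** Let $H=\{y\in D:\ell(y)\le h\}$ have volume $1/K$, where $\ell$ is affine and $\min_D\ell=\ell(y_0)=0$. Put $H'=\{y\in D:\ell(y)\le h/2\}$.

By John's theorem [12], there are affine coordinates in which $B_1\subset H'\subset B_d$. Since $H\subset2H'-y_0$, we have $H\subset B_{3d}$. Rotate so that $\nabla\ell$ is a negative multiple of $v$.

The segment from $0$ to any point of $D\setminus H$ crosses $\{\ell=h\}$ at a point of $H$ with $v^\top y\le-1$. Hence $D\setminus H\subset\Omega$. In the original coordinates, each $U_j$ has volume at least $\varrho/K$, where $\varrho>0$ depends only on $d$.

**Step 3: many caps.** Fix an integer $n$ and $0<\delta<\varrho/2$. For large $K$, we find $n$ caps of volume $1/K$ whose pairwise overlaps have total volume at most $\delta/K$.

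If $D$ is not a polytope, it has infinitely many exposed points, because these are dense among its extreme points by Straszewicz's theorem [12]. Sufficiently small caps at $n$ distinct exposed points are disjoint.

If $D$ is a polytope, let $\Gamma$ be its tangent cone at a vertex, placed at the origin. Since $d\ge2$, a sequence of unit functionals $\ell_s$ in the interior of the dual cone converges to a nonzero boundary functional $\ell_\infty$. The set $\Gamma\cap\{\ell_\infty<1\}$ has infinite volume. By Fatou's lemma, the volume of $\Gamma\cap\{\ell_s\le1\}$ tends to infinity.

The unit-volume cap of $\Gamma$ in direction $\ell_s$ therefore lies in a slab whose width tends to zero. Its overlap with any fixed bounded set tends to zero. Choose $n$ such caps successively, with total overlap at most $\delta$. After scaling by $K^{-1/d}$, they are caps of $D$ for large $K$.

**Step 4: counting.** Let the density lie between $c_1$ and $c_2$. The overlaps contain a task with probability at most $c_2\delta$. Remove the overlaps from the caps and from the sets $U_j$.

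The task counts in the finitely many remaining disjoint pieces are within $o(1)$, in total variation, of independent Poisson variables. In the Poisson model, each trimmed cap contains exactly the required pattern with probability at least $q=(c_1\varrho/2)^{K_0}e^{-c_2}$. Hence

$$
\limsup_{K\to\infty}\Pr(\text{the condition fails})\le(1-q)^n+c_2\delta.
$$

Let $\delta\to0$ and $n\to\infty$, and apply Lemma 12. ∎

## Appendix E. Proof of Theorem 6

The weights depend only on the ratios $p_j/\kappa$. After rescaling $\eta$, we may use the unnormalized values

$$
p=(1,\epsilon,\epsilon,\epsilon,\epsilon,1),\qquad\kappa=d/N_1,\qquad\vartheta=\Big(-1,\,-1+\tfrac{5\epsilon}{16},\,-\tfrac12,\,\tfrac12,\,1-\tfrac{5\epsilon}{16},\,1\Big).
$$

Here $\epsilon$ is a small rational absolute constant, and $c=\epsilon^2$. We call tasks 1 and 6 *heavy* and the others *light*. Separate the first coordinate from the rest by writing

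$$
x_j=(\bar a_j,\sqrt\kappa\,\xi_j),\qquad z_j=(a_j,\sqrt\kappa\,\zeta_j),\qquad g_k=(\gamma_k,\beta_k/\sqrt\kappa).
$$

Then $f_k(z_j)=1+\gamma_k(a_j-a_k)+\beta_k^\top(\zeta_j-\zeta_k)$, and the penalty in $Q_k$ is $\kappa\gamma_k^2+\|\beta_k\|^2$.

The $6\times(d-1)$ matrix $\Xi$ with rows $\sqrt{p_j}\,\xi_j$ has independent $\mathcal N(0,1/d)$ entries. Put $\pi_d=\Pr(\|\Xi\|_{\rm op}>3/2)<1$. The stated bound on $\pi_d$ follows from the inequality [13]

$$
\Pr\big(\sqrt d\,\|\Xi\|_{\rm op}>\sqrt d+\sqrt6+s\big)\le e^{-s^2/2}.
$$

Assume that $\|\Xi\|_{\rm op}\le3/2$ and $\|x-\theta\|\le c$. Let $z$ be any stationary point with $\|z-\theta\|\le c$, and let $\kappa$ be sufficiently small in terms of $\epsilon$. We show that $z$ is unstable.

**Step 1: the $\zeta_k$ are bounded.** Stationarity gives $\zeta_k=\sum_j\lambda_j\xi_j$, where $\lambda$ minimizes (1). For a heavy task, Lemma 10 gives $\zeta_k=\xi_k+O_\epsilon(\kappa)$, so $\|\zeta_k\|\le2$.

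For a light task, write $R_k/\kappa=\|\Phi(\lambda)\|^2$ with the affine map

$$
\Phi(\lambda)=\Big((\lambda_j/\sqrt{p_j})_j,\ \kappa^{-1/2}\Big(\sum_j\lambda_jz_j-z_k\Big)\Big).
$$

Let $\lambda^0$ be the probability vector on the heavy tasks with $\sum_j\lambda_j^0a_j=a_k$. Then $\|\Phi(\lambda^0)\|\le3+\|\zeta_k\|$. Optimality gives $\langle\Phi(\lambda),\Phi(\lambda^0)-\Phi(\lambda)\rangle\ge0$, that is,

$$
\|\Phi(\lambda)-\Phi(\lambda^0)/2\|\le\|\Phi(\lambda^0)\|/2.
$$

Hence the vector $(\lambda_j/\sqrt\epsilon)_{j\text{ light}}$ has norm at most $(3+\|\zeta_k\|)/2$. It follows that $\|\zeta_k\|\le\frac32+\frac34(3+\|\zeta_k\|)$, so $\|\zeta_k\|\le15$.

**Step 2: the transverse slopes are small.** Let $k$ be light. By (3), each of $\|\beta_k\|^2$, $w_{k1}$ and $w_{k6}$ is at most 3. Since $a_j\in[a_1,a_6]$, we get $f_k(z_j)\le3+30\sqrt3$ for every $j$. The transverse part of (4) then gives

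$$
\beta_k=\sum_jp_jw_{kj}(\xi_j-\zeta_j)=O(\sqrt\epsilon),
$$

with an absolute constant. Here the heavy terms are $O_\epsilon(\kappa)$, and each light $\xi_j$ has norm at most $\frac32\epsilon^{-1/2}$.

**Step 3: the limiting weights.** By (3), $\gamma_k$ is the zero of the increasing function

$$
\psi_k(\gamma)=\sum_jp_j\big(1+\gamma(a_j-a_k)+\beta_k^\top(\zeta_j-\zeta_k)\big)_+(a_j-a_k)+\kappa\gamma.
$$

Let $\epsilon\to0$ with $\kappa\le\epsilon^2$. Uniformly over the points under consideration,

$$
\psi_4(\gamma)\to\tfrac12\big(1+\tfrac\gamma2\big)-\tfrac32\big(1-\tfrac{3\gamma}2\big)\quad\text{near }\gamma=\tfrac25,
$$

$$
\psi_5(\gamma)/\epsilon\to\tfrac5{16}-\tfrac12\big(1-\tfrac\gamma2\big)\quad\text{near }\gamma=\tfrac34.
$$

In the second limit, tasks 1, 2 and 3 are inactive. Thus $\gamma_4\to2/5$ and $\gamma_5\to3/4$, and tasks 3 and 2 are symmetric. The weights among the light tasks tend to

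$$
W=\begin{pmatrix}1&5/8&0&0\\6/5&1&3/5&2/5\\2/5&3/5&1&6/5\\0&0&5/8&1\end{pmatrix}.
$$

Splitting into even and odd vectors gives $\det W=\frac35\cdot(-\frac1{10})=-\frac3{50}$. All limiting values $f_k(z_j)$ with $k$ light have modulus at least $1/8$.

Now fix $\epsilon$ so small that these values have modulus at least $1/10$ and $\det A(z)\le-\epsilon^4/50$. From here on, constants may depend on $\epsilon$. By (4), $\bar a-a=\kappa A(z)^{-1}\gamma=O(\kappa)$.

**Step 4: instability.** We differentiate in the coordinates $(a,\zeta)$.

For a light task, no $f_k(z_j)$ vanishes. The Hessian of $Q_k$ in $(\gamma,\beta)$ is uniformly positive definite, because of the term $\|\beta\|^2$ and an active heavy task. Thus its weights and $\gamma_k$ are smooth near $z$, with bounded derivatives at $z$.

For task 6, Lemma 10 gives $f_6(z_j)=1+\gamma_6(a_j-a_6)+O(\sqrt\kappa)$ and $f_6(z_5)\le O(\kappa)$. These imply $f_6(z_j)<0$ for $j\le4$, and Lemma 2 then gives $f_6(z_5)>0$. Task 1 is symmetric. Hence the heavy weights are also smooth near $z$. By Lemma 10, their derivatives are bounded, and those of $\kappa\gamma_k$ are $O(\sqrt\kappa)$.

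In these coordinates, $G$ has the two components

$$
A(z)(\bar a-a)-\kappa\gamma,\qquad\Big(\sum_jp_jw_{kj}(\xi_j-\zeta_k)\Big)_k.
$$

The second has bounded derivatives. The first has derivative $-A(z)+O(\sqrt\kappa)$ in $a$ and $O(\sqrt\kappa)$ in $\zeta$.

Along any sequence of such points with $\kappa\to0$, a subsequence of the derivatives $DF(z,z)$ therefore converges to a block triangular map. One diagonal block is $M_A$ for a matrix with $\det A<0$. By (7), this block has an eigenvalue greater than one. Consequently, for all small $\kappa$, $DF(z,z)$ has spectral radius greater than one at every such stationary point.

Lemma 11, with $M=DF(z,z)$, applies to an open neighborhood of each of these points. Finitely many such neighborhoods cover the compact set of stationary points with $\|z-\theta\|\le c$. Almost surely, the iteration converges to none of them. Since $\Pr(\|x-\theta\|>c)\to0$, the theorem follows. ∎

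## Appendix F. Proof of Proposition 7

Choose $\vartheta$ satisfying (B). The proof of Lemma 12 gives $c>0$ such that, for all small $\kappa>0$, the Gaussian field $G$ has no zero on the compact set

$$
\mathcal K=\{(x,z):\|x-\vartheta\|\le c,\ \|z-\vartheta\|\le c\}.
$$

Fix a large $h$ and put $\kappa=d/h^2$. By continuity, $\|G\|$ is bounded away from zero on $\mathcal K$.

Write the model parameters as $\theta^\circ+hz_k/\sqrt N$. Define $x_j$ as $\vartheta_j$ plus $\sqrt N/h$ times the average score of task $j$ at $\theta_j$. By the central limit theorem, $x_j-\vartheta_j$ converges in law to $\mathcal N(0,I_d/(p_jh^2))$.

Taylor expansion and the law of large numbers give two facts, uniformly over $\|z-\vartheta\|\le c$:

- the average score of task $j$ at the parameter of model $k$ is $(h/\sqrt N)\big(x_j-z_k+o_P(1)\big)$;
- the empirical Fisher matrices are $I_d+o_P(1)$.

After multiplication by $N/h^2$, the objective defining the weights therefore converges uniformly to (1) with $\kappa=d/h^2$. This objective is strongly convex, and its minimizer has $\lambda_k\ge p_k$. Hence the weights also converge uniformly. The rescaled weighted scores thus equal $G(z)+o_P(1)$, uniformly in $z$.

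It follows that the limit superior in the proposition is at most $\limsup_N\Pr(\|x-\vartheta\|>c)$. This tends to zero as $h\to\infty$. ∎
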